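# On the Duals of Column Generation Formulations for the RWA Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Jaumard, Meyer and Thiongane that ranks the linear relaxation bounds of six formulations of the Routing and Wavelength Assignment (RWA) problem. The setting is theirs: directed links, no wavelength conversion, and maximization of the number of accepted connections. Five of the six relaxations have duals of a common form, and all the equalities in the theorem follow by truncating the dual variables of the demands at 1 and deleting redundant rows. Two three-node instances show that each inequality can be strict.

**Key Words:** RWA problem; column generation; linear relaxation; duality.

**Résumé**

Nous donnons une preuve courte du théorème de Jaumard, Meyer et Thiongane qui ordonne les bornes de relaxation linéaire de six formulations du problème RWA (liens orientés, sans conversion, maximisation du nombre de connexions acceptées). Les égalités s'obtiennent en tronquant à 1 les variables duales des demandes et en supprimant des contraintes redondantes. Deux exemples à trois nœuds montrent que chaque inégalité peut être stricte.

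## 1 Introduction

A column in a formulation of the RWA problem may stand for a single lightpath, for a maximal set of arc-disjoint paths (Ramaswami and Sivarajan [1]), or for the numbers of connections carried by one wavelength (Lee, Lee and Park [2]). Jaumard, Meyer and Thiongane [3] introduced further variants and ranked the six resulting linear programming (LP) bounds. Their Proposition 6 is reproved here in full as Proposition 3.

The proof in [3], the only one we know, rests on five separate comparisons of primal programs. Its longest step removes surplus connections one source-destination pair at a time. Each round splits the weights of the columns according to a four-case rule, after which the constraints are verified again. The proof also reformulates an auxiliary problem and invokes an aggregation result of [1].

We compare the duals instead. The iterative step is then replaced by the substitution $u\mapsto\min(u,\mathbf 1)$, and one argument gives all three equalities. The only outside result needed is the LP duality theorem.

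The ingredients have antecedents. Our dual constraints are the reduced cost conditions that [3] uses for pricing, and the primal proof there already zeroes components of a configuration and passes to maximal configurations. Dual restrictions that preserve the optimal value are studied, as dual-optimal inequalities, by Ben Amor, Desrosiers and Valério de Carvalho [4] and by Gschwind and Irnich [5]. That negative weights can be ignored when maximizing over a down-closed set is familiar from Fulkerson's anti-blocking theory [6]. The comparison with the path formulation is a case of the usual dominance of Lagrangian bounds over LP bounds (Geoffrion [7]); we prove it directly.

Section 2 fixes the notation and Section 3 recalls the relaxations and writes their duals. The proof is in Section 4, and Section 5 concludes.

## 2 Statement of the problem

The network is a finite directed multigraph $G=(V,E)$ with a set $\Lambda$ of $W\ge1$ wavelengths. Each member $sd$ of a set $\mathcal{SD}$ of ordered pairs of distinct nodes requests a positive integer number $T_{sd}$ of connections. We write $\mathcal P_{sd}$ for the set of elementary paths from $s$ to $d$, and $\mathcal P$ for the union of these sets. The max-RWA problem asks to give a path and a wavelength to as many requests as possible, paths of equal wavelength being arc-disjoint.

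The vectors $T,a,b,y,u,\pi$ and the all-ones vector $\mathbf 1$ are indexed by $\mathcal{SD}$. Inequalities and minima of vectors are taken componentwise.

An *independent set* is a set $I\subseteq\mathcal P$ of pairwise arc-disjoint paths. Its *configuration* is the vector $a^I$ with $a^I_{sd}=|I\cap\mathcal P_{sd}|$. The sets of configurations without and with cardinality constraints are

$$\mathcal C_{\rm RL}=\{a^I: I\text{ independent}\},\qquad \mathcal C=\{a\in\mathcal C_{\rm RL}:a\le T\}.$$

Both sets are closed under setting components to zero, since paths can be deleted from $I$.

## 3 The relaxations and their duals

The LP duality theorem states that if a linear program is feasible and has a finite optimal value, then its dual attains the same optimal value (see, e.g., [8]). It applies to every maximization program below, because zero is feasible and the objective is at most $\mathbf 1\cdot T$. We denote by $z^{\rm LP}_{\rm F}$ the optimal value of the relaxation of formulation F.

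### 3.1 Path modeling

The relaxation of PATH maximizes $\sum_{\lambda\in\Lambda}\sum_{p\in\mathcal P}x_p^\lambda$ over $x\ge0$ subject to

$$\sum_{p\ni e}x_p^\lambda\le1\quad(e\in E,\ \lambda\in\Lambda),\qquad \sum_{\lambda\in\Lambda}\sum_{p\in\mathcal P_{sd}}x_p^\lambda\le T_{sd}\quad(sd\in\mathcal{SD}).$$

The bounds $x_p^\lambda\le1$ are implied. The dual minimizes $\sum_{e,\lambda}\ell_{e\lambda}+T\cdot u$ over $\ell,u\ge0$ subject to

$$1-u_{sd}\le\sum_{e\in p}\ell_{e\lambda}\qquad(sd\in\mathcal{SD},\ p\in\mathcal P_{sd},\ \lambda\in\Lambda).\tag{1}$$

### 3.2 Configuration and independent set modeling

Let $A$ be a finite family of configurations, possibly with repetitions, with one variable $w_a$ per member. Consider the two programs

$$\mathrm P(A):\quad\max\Big\{\sum_{a\in A}(\mathbf 1\cdot a)\,w_a\ :\ \sum_{a\in A}w_a\le W,\ \ \sum_{a\in A}w_a\,a\le T,\ \ w\ge0\Big\},$$

$$\mathrm Q(A):\quad\max\Big\{\mathbf 1\cdot y\ :\ \sum_{a\in A}w_a\le W,\ \ y\le\sum_{a\in A}w_a\,a,\ \ y\le T,\ \ w\ge0\Big\}.$$

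The other five relaxations of [3] are, by definition, the following.

| Formulation | Program | Columns |
|---|---|---|
| IRC | P | $\mathcal C$ |
| MAX_IRC | Q | the maximal vectors of $\mathcal C$ |
| IRC_RL | P | $\mathcal C_{\rm RL}$ |
| MAX_IRC_RL | Q | the maximal vectors of $\mathcal C_{\rm RL}$ |
| MAX_IS | Q | $a^I$ for each inclusionwise maximal independent set $I$ |

The dual of $\mathrm P(A)$ is

$$\mathrm D(A):\quad\min\big\{Wu^0+T\cdot u\ :\ (\mathbf 1-u)\cdot a\le u^0\ \ (a\in A),\ \ u^0\ge0,\ \ u\ge0\big\}.$$

*The dual of $\mathrm Q(A)$ is $\mathrm D(A)$ with the additional bound $u\le\mathbf 1$.* Indeed, give multipliers $u^0,\pi,u\ge0$ to the first three constraints of $\mathrm Q(A)$, in that order. The variable $w_a$ yields $\pi\cdot a\le u^0$, and the free variables $y$ yield $\pi=\mathbf 1-u$.

## 4 Comparison of the upper bounds

### 4.1 The equalities

**Proposition 1** *Let $A$ be $\mathcal C$ or $\mathcal C_{\rm RL}$. Let $B$ be a finite family of vectors of $A$ such that each $a\in A$ satisfies $a\le b$ for some $b\in B$. Then $\mathrm P(A)$ and $\mathrm Q(B)$ have the same optimal value.*

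**Proof.** Let $(u^0,u)$ be feasible for $\mathrm D(A)$. For $a\in A$, let $a'\in A$ be obtained from $a$ by setting to zero the components where $u_{sd}>1$. Then

$$\big(\mathbf 1-\min(u,\mathbf 1)\big)\cdot a=(\mathbf 1-u)\cdot a'\le u^0.$$

So $(u^0,\min(u,\mathbf 1))$ is feasible too, and it costs no more since $T\ge0$. We may therefore add the bound $u\le\mathbf 1$ to $\mathrm D(A)$ without changing its optimal value.

Under this bound, $a\le b$ implies $(\mathbf 1-u)\cdot a\le(\mathbf 1-u)\cdot b$, so the rows indexed by $B$ imply all the others. Keeping only those rows gives the dual of $\mathrm Q(B)$. □

### 4.2 The inequalities

**Proposition 2** $z^{\rm LP}_{\rm IRC}\le z^{\rm LP}_{\rm IRC\_RL}\le z^{\rm LP}_{\rm PATH}$.

**Proof.** The first inequality holds because $\mathcal C\subseteq\mathcal C_{\rm RL}$. For the second, take an optimal solution $(\ell,u)$ of the dual of PATH. Choose a wavelength $\lambda$ minimizing $\sum_{e}\ell_{e\lambda}$, and call this minimum $u^0$. Summing (1) over the arc-disjoint paths of an independent set $I$ gives

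$$(\mathbf 1-u)\cdot a^I\le\sum_{p\in I}\sum_{e\in p}\ell_{e\lambda}\le u^0.$$

Hence $(u^0,u)$ is feasible for $\mathrm D(\mathcal C_{\rm RL})$. By the choice of $\lambda$, its cost $Wu^0+T\cdot u$ is at most that of $(\ell,u)$, which is $z^{\rm LP}_{\rm PATH}$. □

### 4.3 Instances with strict inequalities

The first example is the familiar odd cycle of conflicts. The second uses half of a column that serves a unit request twice. Both devices appear in [3], on networks with six and four nodes respectively. On a triangle they can be checked by counting arcs.

**Example 1** Take the directed triangle $1\to2\to3\to1$ with $W=1$ and the three requests $T_{13}=T_{32}=T_{21}=1$. Each request has one path, which uses two of the three arcs. An independent set thus has at most one path, so $z^{\rm LP}_{\rm IRC\_RL}\le1$. Each arc lies on two paths, so weight $\frac12$ on every path is feasible and $z^{\rm LP}_{\rm PATH}\ge\frac32$.

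**Example 2** Add to Example 1 a second arc $1\to2$ and the request $T_{12}=1$. Serving three different requests takes at least $1+2+2=5$ arcs and there are only four, so $z^{\rm LP}_{\rm IRC}\le2$. Now consider two independent sets:

- the paths $1\to2\to3$ and $3\to1\to2$, on different copies of $1\to2$;
- the path $2\to3\to1$ and the two one-arc paths $1\to2$.

Weight $\frac12$ on each of their configurations supplies $\frac12,\frac12,\frac12,1$ to the pairs $13,32,21,12$. This is feasible for $\mathrm P(\mathcal C_{\rm RL})$, so $z^{\rm LP}_{\rm IRC\_RL}\ge\frac52$.

### 4.4 Summary of the comparison

**Proposition 3** *(Jaumard, Meyer and Thiongane [3, Proposition 6]) For every instance of the max-RWA problem,*

$$z^{\rm LP}_{\rm IRC}=z^{\rm LP}_{\rm MAX\_IRC}\le z^{\rm LP}_{\rm MAX\_IRC\_RL}=z^{\rm LP}_{\rm IRC\_RL}=z^{\rm LP}_{\rm MAX\_IS}\le z^{\rm LP}_{\rm PATH}.$$

*For each of the two inequalities, there is an instance on which it is strict.*

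**Proof.** Every vector of a finite set lies below a maximal one, and every independent set is contained in a maximal one. Proposition 1 therefore gives the three equalities: take $A=\mathcal C$ with the columns of MAX_IRC as $B$, and then $A=\mathcal C_{\rm RL}$ with those of MAX_IRC_RL or of MAX_IS. Proposition 2 gives the inequalities. The first is strict in Example 2 and the second in Example 1. □

## 5 Conclusions

Each of the five configuration and independent set bounds is the optimal value of one of two programs, $\mathrm D(\mathcal C)$ or $\mathrm D(\mathcal C_{\rm RL})$. The variables $y$ add the bound $u\le\mathbf 1$ to the dual, at no cost, and that bound makes the non-maximal columns redundant. Propositions 1 and 2 do not use the fact that $\mathcal P_{sd}$ contains all elementary paths. The chain of bounds thus also holds when all six formulations are restricted to the same set of admissible paths, for instance by a hop limit.
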